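# Shortest Cut-Free Tree-Hypersequent Proofs for Gödel-Löb Logic Are NEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and Taher showed that proof-search in Poggiolesi's cut-free tree-hypersequent system CSGL for Gödel-Löb logic can be *linearized* so as to run in polynomial space. Their method does not try to keep proofs short. For a valid formula of length $n$, it guarantees a proof with $2^{O(n^2)}$ sequents, and hence one within that factor of the optimum. We show that, for every $\varepsilon>0$, it is NEXP-hard to approximate the number of sequents in a smallest proof tree within a factor of $2^{n^{2-\varepsilon}}$. Therefore, no polynomial-space procedure improves the exponent 2 unless PSPACE = NEXP, and no exponential-time procedure does so unless EXP = NEXP. By contrast, a smallest proof among those consisting of line sequents can be printed in polynomial space. The hardness result rests on a family of formulae whose optimal proof size we determine, up to a factor of $2^{O(n)}$, from the vertex cover number of an exponentially large graph.

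## 1 Introduction

Gödel-Löb logic (GL) is the modal logic of finite strict partial orders [Seg71] and, by Solovay's theorem, the logic of provability in Peano Arithmetic [Sol76]. It has several cut-free calculi, which differ in how much structure a sequent carries. Sambin and Valentini [SV82] use Gentzen sequents, Poggiolesi's system CSGL [Pog09] uses trees of Gentzen sequents, and Lyon [Lyo25] uses lines of them.

Tree sequents can become exponentially large, which is an obstacle to efficient proof-search. Lyon and Taher [LT26] removed this obstacle by *linearization*: their algorithm keeps only one branch of a tree sequent in memory and runs in polynomial space. As GL is PSPACE-complete, this settles the complexity class of the search. It says little about the quality of the proof that is found. For a formula of length $n$, the analysis bounds the height of that proof by $O(n^2)$, so the proof exceeds a smallest one by a factor of at most $2^{O(n^2)}$.

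In this paper, we ask how far this factor can be reduced. We allow any method, including methods that print exponentially large sequents on a write-only tape or take exponential time. Throughout, proofs are cut-free and tree-shaped, as in [LT26], and the size of a proof is its number of sequents. Our contributions are as follows.

- First, we construct valid formulae whose optimal proof size is known almost exactly. Given a circuit describing a graph with vertex cover number $\tau$, and a power of two $d$, we build a formula whose length $n$ is nearly linear in $d$. Its smallest proof has size between $(\tau+1)^{d^2}$ and $2^{O(n)}(\tau+1)^{d^2}$ (Theorem 4.10).

- Second, we deduce that approximating the optimal proof size within $2^{n^{2-\varepsilon}}$ is NEXP-hard for every $\varepsilon>0$ (Theorem 5.3). The exact problem, with the size bound in binary, is NEXP-complete.

- Third, we obtain the limits of proof-search (Corollary 5.4). Polynomial space suffices to print a smallest *line-like* proof (Proposition 3.4), which is within $2^{O(n^2)}$ of the optimum. It does not suffice for the factor $2^{n^{2-\varepsilon}}$ unless PSPACE = NEXP. If $\mathrm{NEXP}\not\subseteq\mathrm{SPACE}(2^{O(n)})$, then it does not even suffice for $2^{n^2/(\log n)^r}$, for some constant $r$.

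The closest earlier results are due to Alrabbaa et al. [ABB+20, ABB+21], who study small proofs in description logics. They show that minimizing *dag-shaped* proofs can be NEXP-complete, whereas minimizing *tree-shaped* proofs is in PSPACE when every proof line has polynomial size. The latter phenomenon underlies Proposition 3.4. Our hardness result concerns tree-shaped proofs, and it is possible because a single tree sequent can hold exponentially many labels.

For classical propositional calculi, including the cut-free sequent calculus, Alekhnovich et al. [ABMP01] proved that approximating proof length is NP-hard. See [AR08, AM20] for stronger results on resolution. We take from [ABMP01, AR08] the plan of encoding a covering problem in proof size and amplifying the gap. Hrubeš [Hru07] proved exponential lower bounds for Hilbert-style proofs in GL, but these do not address optimization. We know of no earlier NEXP-hardness result for proof size in a nested sequent calculus.

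Our construction relies on two ideas. The first is to make the cost of a vertex cover multiplicative. A proof of our formula must rule out a hidden edge by questioning the vertices of a cover, and it must do so in $d$ independent rounds. The resulting branches overlap, a known weakness of cut-free calculi [DAg92], so their numbers multiply. A Tseitin formula [Tse68, Urq87] makes it at least as expensive to discover the hidden edge first.

The second idea is to reuse this mechanism at $d$ successive modal levels without writing it down $d$ times. By transitivity, information stored under a box can never be erased. We therefore arrange that each level consumes only one of many storage slots. This yields the exponent $d^2$. The lower bound is a weighted Prover–Delayer argument in the style of [PI00, BGL13], in which the violated Tseitin constraint moves as in a cops-and-robber game (cf. [GTT20]).

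**Outline of Paper.** Section 2 fixes the language and semantics of GL. Section 3 recalls CSGL and treats line-like proofs. Section 4 constructs our formulae and bounds their proof size from both sides. Section 5 derives the hardness results, and Section 6 lists open questions.

## 2 Gödel-Löb Provability Logic

Formulae are built from atoms and $\bot$ by means of $\to$ and $\Box$. We use the abbreviations
$$\neg\varphi:=\varphi\to\bot,\qquad \varphi\lor\psi:=\neg\varphi\to\psi,\qquad \varphi\land\psi:=\neg(\varphi\to\neg\psi),$$
$$\varphi\leftrightarrow\psi:=(\varphi\to\psi)\land(\psi\to\varphi),\qquad \Diamond\varphi:=\neg\Box\neg\varphi,\qquad \boxdot\varphi:=\varphi\land\Box\varphi .$$
The *length* $|\varphi|$ is the number of symbols in $\varphi$ once all abbreviations are unfolded. We write $[d]$ for $\{1,\dots,d\}$.

A *model* is a Kripke model whose relation is transitive and conversely well-founded. A formula is *valid* if it holds at all worlds of all models, and GL is the set of valid formulae.

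A *register* is a tuple of distinct atoms, whose truth values we read as a bit string or a binary number. For registers $A$ and $B$ of equal length, $(A=B)$ is the conjunction of the corresponding biconditionals. For a constant $i$, $(A=i)$ is the corresponding conjunction of literals.

## 3 Tree Sequents

We use the labeled presentation of CSGL from [LT26]. A *tree sequent* has the form $\mathcal T,\Gamma\vdash\Delta$. Here $\mathcal T$ is a set of relational atoms $xRy$ forming a directed tree, and $\Gamma,\Delta$ are finite sets of labeled formulae $x:\varphi$ with labels from that tree. If $\mathcal T$ is empty, there is a single label. A *line sequent* is a tree sequent whose tree is a path.

A sequent is *initial* if $\Gamma\cap\Delta$ contains some $x:p$ with $p$ an atom or some $x:\Box\varphi$, or if $\Gamma$ contains some $x:\bot$. The remaining rules are shown below, with $y$ fresh in $\Box\mathsf R$.

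$$\frac{\mathcal T,\Gamma,x:\psi\vdash\Delta\qquad \mathcal T,\Gamma\vdash x:\varphi,\Delta}{\mathcal T,\Gamma,x:\varphi\to\psi\vdash\Delta}\;{\to}\mathsf L
\qquad
\frac{\mathcal T,\Gamma,x:\varphi\vdash x:\psi,\Delta}{\mathcal T,\Gamma\vdash x:\varphi\to\psi,\Delta}\;{\to}\mathsf R$$

$$\frac{\mathcal T,xRy,\Gamma,x:\Box\varphi,y:\varphi\vdash\Delta}{\mathcal T,xRy,\Gamma,x:\Box\varphi\vdash\Delta}\;\Box\mathsf L
\qquad
\frac{\mathcal T,xRy,\Gamma,x:\Box\varphi,y:\Box\varphi\vdash\Delta}{\mathcal T,xRy,\Gamma,x:\Box\varphi\vdash\Delta}\;\mathsf{4L}$$

$$\frac{\mathcal T,xRy,\Gamma,y:\Box\varphi\vdash y:\varphi,\Delta}{\mathcal T,\Gamma\vdash x:\Box\varphi,\Delta}\;\Box\mathsf R$$

A *proof* is a finite tree of rule applications whose leaves are initial. It is *line-like* if all its sequents are line sequents. Its *size* is its number of nodes. We write $\mathrm{sp}(\varphi)$ for the least size of a proof of $\vdash x:\varphi$, and call such a proof a proof of $\varphi$. Every formula occurring in it is a subformula of $\varphi$.

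**Theorem 3.1** ([Pog09], [LT26, Section 4]). *A formula $\varphi$ is valid iff it has a proof in CSGL. If it is valid, then it has a line-like proof of height $O(|\varphi|^2)$.*

We always read rules bottom-up. Since $\Gamma$ and $\Delta$ are sets, a principal formula may be kept in the premises, and we keep it in the proofs that we construct.

**Remark 3.2.** Each of the following steps on the antecedent takes $O(1)$ rule applications and leaves only one branch open:

- passing from $x:\varphi\land\psi$ to $x:\varphi$ and $x:\psi$;
- passing from $x:p$ and $x:p\to\psi$ to $x:\psi$;
- passing from $x:\Diamond\psi$ to $xRy$ and $y:\psi$, with $y$ fresh.

Likewise, $x:\varphi\lor\psi$ can be *split* into one branch with $x:\varphi$ and one with $x:\psi$. Finally, $\mathsf{4L}$ and $\Box\mathsf L$ take $x:\Box\psi$ to $y:\psi$ for any proper descendant $y$ of $x$, in as many steps as the distance from $x$ to $y$.

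To *decompose* a label $x$ is to apply ${\to}\mathsf L$ and ${\to}\mathsf R$ exhaustively at $x$, treating each implication at most once per side along a branch.

**Lemma 3.3.** *Suppose that a sequent contains only subformulae of a formula of length $n$. Decomposing $x$ yields a derivation of size $2^{O(n)}$. At a non-initial leaf, regard boxed formulae as atoms, and make exactly those atoms true that occur at $x$ in the antecedent. This valuation satisfies every formula at $x$ in the antecedent.*

*Proof.* The height is at most $2n$. By induction on formulae, those at $x$ in the antecedent of the leaf are true and those at $x$ in its consequent are false. The base cases hold because the leaf is not initial. ∎

Output is written on a write-only tape that does not count towards space. A proof is printed by listing each of its nodes once.

**Proposition 3.4.** *Given a valid formula of length $n$, a smallest line-like proof can be printed in polynomial space. Its size is $2^{O(n^2)}$.*

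*Proof.* Existence and the size bound follow from Theorem 3.1. Take a smallest line-like proof. Keeping all principal formulae changes neither its size nor its relational atoms, so assume that they are kept. By minimality, every premise then properly contains its conclusion.

Suppose that some sequent has the relational atoms $x_0Rx_1,\dots,x_nRx_{n+1}$. Two of them were introduced with principal formulae $x_i:\Box\psi$ and $x_j:\Box\psi$, where $i<j$. The antecedent contains $x_{i+1}:\Box\psi$ and the consequent contains $x_j:\Box\psi$. Fewer than $n$ applications of $\mathsf{4L}$ now give an initial sequent. By minimality, the subproof of this sequent has at most $n$ nodes. Hence no sequent has more than $2n$ relational atoms.

It therefore suffices to search among line sequents over $x_0,\dots,x_{2n}$, using rule applications that strictly enlarge the sequent. The least proof size of a non-initial sequent is the minimum, over polynomially many rule applications, of one plus the sum of the values for the premises. This recursion has depth $O(n^2)$ and uses numbers with $O(n^2)$ bits. We print an optimal proof depth-first, recomputing the best rule application at each node. ∎

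## 4 Proof Size and Vertex Covers

We now show that, without the restriction to lines, optimal proof size encodes a covering problem on an exponentially large graph.

**Definition 4.1** (Succinct Graph). A *succinct graph* $G$ is a Boolean circuit of fan-in at most two with $2m\ge2$ inputs. Its *vertices* are the strings in $\{0,1\}^m$, and its *edges* are the accepted pairs $(u,v)$. Loops are allowed, and we require at least one edge. A *vertex cover* is a set containing $u$ or $v$ for each edge $(u,v)$. We write $\tau(G)$ for the least size of a vertex cover and $|G|$ for the number of gates, inputs included.

Fix $G$ and a number $d=2^e$ with $e\geq1$. Put
$$\tau:=\tau(G),\qquad L:=(\tau+1)^d,\qquad a:=e+m,\qquad D:=d(m+2).$$
Since $1\le\tau\le2^m$, we have $2\le L\le2^{D-d}$. Let $h$ be least with $2^h>(h+1)D$, so that $2^h=O(D\log D)$. Let $Q$ be the hypercube graph on $\{0,1\}^h$. We call its edges *links*, to distinguish them from the edges of $G$.

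**Lemma 4.2.** *If $X\subseteq Q$ and $|X|\le D$, then $Q-X$ has a connected component with more than $2^{h-1}$ vertices, called its* giant component.

*Proof.* Join each ordered pair of vertices by the path that corrects bits from left to right. Each directed link lies on $2^{h-1}$ of these paths. Thus at least $|K|(2^h-|K|)/2^{h-1}\ge|K|$ links leave any set $K$ with $|K|\le2^{h-1}$. If all components of $Q-X$ were this small, we would get $2^h-|X|\le h|X|$, contrary to the choice of $h$. ∎

Our formula uses the following distinct atoms:

- *markers* $\ell_{i,k}$ for $i\in[d]$ and $0\le k\le a$, and two atoms $\mathit{en}$ and $\mathit{ex}$;
- registers $I$, $J$ and $S$ of lengths $e+1$, $e$ and $m$, where $b_1,\dots,b_a$ lists the atoms of $(J,S)$;
- for each $c\in Q$, a *slot* consisting of registers $I_c,J_c,U_c,V_c$ of lengths $e+1,e,m,m$;
- one atom for each link of $Q$, and one for each gate of $G$.

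Let $\mathsf{Par}_c$ be a propositional formula of length $O(h^2)$ saying that the number of true links at $c$ is odd if $c=0^h$ and even otherwise. These formulae are jointly unsatisfiable, because each link has two ends. Let $\mathsf{Edge}_c$ be a propositional formula of length $O(|G|)$ saying that the gate atoms describe an accepting computation of $G$ on $(U_c,V_c)$.

**Definition 4.3** (The Formula $\varphi_{G,d}$). For $c\in Q$ and $\beta\in\{0,1\}$, let
$$\begin{aligned}
\mathsf{Write}_c&:=(I_c=I)\land\mathsf{Edge}_c\land\textstyle\bigwedge_{p\text{ in slot }c}\big((p\land\Box p)\lor(\neg p\land\Box\neg p)\big),\\
\mathsf{Store}&:=\textstyle\bigwedge_{c\in Q}\big((\mathsf{Par}_c\lor\mathsf{Write}_c)\lor(\mathsf{Par}_c\lor\mathsf{Write}_c)\big),\\
\mathsf{Avoid}^0_c&:=\neg\big((I_c=I)\land(J_c=J)\land((U_c=S)\lor(V_c=S))\big),\\
\mathsf{Avoid}^1_c&:=\neg\big((I_c=I)\land(J_c=J)\big),\\
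\mathsf{Read}^\beta&:=\textstyle\bigwedge_{c\in Q}(\mathsf{Avoid}^\beta_c\lor\mathsf{Avoid}^\beta_c),\\
\mathsf{Next}&:=\neg\ell_{d,a}\land\textstyle\bigwedge_{1\le i<d}(\ell_{i,a}\to\Diamond\ell_{i+1,0}),\\
\mathsf{Ask}&:=(\mathsf{Read}^0\lor\mathsf{Next})\lor(\mathsf{Read}^1\lor\mathsf{Next}).
\end{aligned}$$
Let $\Theta$ be the conjunction of the following formulae, for $i\in[d]$, $k\in[a]$ and $\xi\in\{b_k,\neg b_k\}$:

- (T1) $\ell_{i,k-1}\to\Diamond\big(\ell_{i,k}\land\boxdot(\ell_{i,a}\to\xi)\big)$;
- (T2) $\ell_{i,0}\to(\mathit{en}\land(I=i))$ and $\ell_{i,a}\to(\mathit{ex}\land(I=i))$;
- (T3) $\mathit{en}\to\mathsf{Store}$ and $\mathit{ex}\to\mathsf{Ask}$.

We define $\varphi_{G,d}:=\neg(\ell_{1,0}\land\boxdot\Theta)$.

The repeated disjuncts are intentional. The formula can be constructed in time polynomial in $d$ and $|G|$, and its length $n$ satisfies
$$d(a+1)\le n=O\big(2^h(h^2+|G|)\big)=O\big(d\,|G|^2\log^3(d|G|)\big).\tag{1}$$

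Intuitively, (T1) generates a binary tree at each level $i$, as in Ladner's encoding [Lad77]. At its root, $\mathsf{Store}$ forces some slot to hold a *secret* $(i,j,u,v)$, where $(u,v)$ is an edge. The leaf with address $(j,s)$ offers three answers. $\mathsf{Read}^0$ rules out the secrets with index $j$ whose edge contains $s$. $\mathsf{Read}^1$ rules out all secrets with index $j$. $\mathsf{Next}$ opens the next level.

We first construct a proof from a vertex cover.

**Lemma 4.4.** *There is an absolute constant $C\in\mathbb N$ such that $\varphi_{G,d}$ has a proof of size at most $2^{Cn}L^d$.*

*Proof.* Let $Z$ be a vertex cover of size $\tau$. We begin by placing $\ell_{1,0}$, $\Theta$ and $\Box\Theta$ in the antecedent at the root. The conjuncts of $\Theta$ are then available at every label. All labels that we create have depth less than $d(a+1)\le n$. *Stage $i$* starts from a sequent with some $x:\ell_{i,0}$ in the antecedent and has four steps.

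*Step 1.* Put $\mathsf{Store}$ and $(I=i)$ at $x$. For every $(j,s)\in\{0,1\}^e\times Z$, use (T1) to build a path of length $a$ from $x$ to a new label $y_{j,s}$. At that label, put $\ell_{i,a}$, $\mathsf{Ask}$, and formulae stating $(I,J,S)=(i,j,s)$. By Remark 3.2, this leaves one open branch and costs $d\tau\,n^{O(1)}\le L\,n^{O(1)}$ nodes.

*Step 2.* Process the indices $j$ in turn and, for each $j$, the vertices $s\in Z$ in turn. Split $y_{j,s}:\mathsf{Ask}$ and then split both disjuncts. Set aside the two branches with $\mathsf{Next}$. On the branch with $\mathsf{Read}^1$, move to the next index. On the branch with $\mathsf{Read}^0$, move to the next vertex, or to the next index if $s$ was the last vertex.

Each index multiplies the number of surviving branches by $\tau+1$. There are therefore $L$ survivors, $L-1$ splits of $\mathsf{Ask}$, and $2(L-1)$ branches set aside. On each survivor and for each $j$, either some $y_{j,s}$ carries $\mathsf{Read}^1$ or all of them carry $\mathsf{Read}^0$.

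*Step 3.* On each survivor, decompose $x$. At a non-initial leaf, the valuation of Lemma 3.3 satisfies $\mathsf{Store}$ and $(I=i)$. Some $\mathsf{Par}_c$ fails, so $\mathsf{Write}_c$ holds. Thus the antecedent contains formulae $x:\Box p$ and $x:\Box\neg p$ that spell out a value $(i,j,u,v)$ for slot $c$, where $(u,v)$ is an edge.

If some $y_{j,s}$ carries $\mathsf{Read}^1$, let $y$ be that label. Otherwise, let $y:=y_{j,s}$ with $s\in Z\cap\{u,v\}$, which carries $\mathsf{Read}^0$. Propagate the literals of slot $c$ to $y$. The formulae at $y$ are now propositionally contradictory, so decomposing $y$ closes the branch. This step costs $2^{O(n)}$ nodes per survivor.

*Step 4.* On a branch set aside, some label carries $\ell_{i,a}$ and $\mathsf{Next}$. If $i=d$, the conjunct $\neg\ell_{d,a}$ closes the branch. Otherwise, create a child carrying $\ell_{i+1,0}$ and start stage $i+1$.

If $z_i$ bounds the size of stage $i$ together with all later stages, we may take $z_{d+1}=0$ and $z_i=2^{O(n)}L+2Lz_{i+1}$. Hence $z_1\le2^{O(n)}(2L)^d$, and the claim follows since $d\le n$. ∎

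We now show that every proof has at least $L^d$ leaves. A proof may interleave work at different labels and levels in any order. To handle this, we follow its branches with a counter-model that is only partly specified.

The *forks* are $\mathsf{Ask}$ and the displayed conjuncts of $\mathsf{Store}$, $\mathsf{Read}^0$ and $\mathsf{Read}^1$. Each of these conjuncts has an *index* $c\in Q$. Every fork is a disjunction, and forks occur in $\varphi_{G,d}$ only at the positions shown in Definition 4.3.

Our worlds form a fixed finite tree made of *blocks*. A block is a complete binary tree of height $a$. Its root is its *entry* and its leaves are its *exits*. We name an exit by the pair $(j,s)\in\{0,1\}^e\times\{0,1\}^m$ that spells the path to it. There is one block of level 1. Each exit of a block of level $i<d$ has one child, which is the entry of a block of level $i+1$.

**Definition 4.5** (Partial Model). A *partial model* consists of a partial valuation of the atoms at the worlds, a set of forks *declared* at each world, and a set of *locked* worlds. Truth and falsity at a world $w$ are defined as follows.

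- An atom is true, false or undefined according to the valuation, and $\bot$ is false.
- A fork is true if it is declared at $w$. It is never false.
- Any other implication $\psi\to\chi$ is true if $\psi$ is false or $\chi$ is true. It is false if $\psi$ is true and $\chi$ is false.
- $\Box\psi$ is true if $\psi$ is true at all proper descendants of $w$. It is false if $w$ is not locked and has a child at which $\psi$ is false and $\Box\psi$ is true.

A world is *reachable* if none of its proper ancestors is locked. A partial model *refutes* $\mathcal T,\Gamma\vdash\Delta$ *via* a map $\mu$ from its labels to reachable worlds if $\mu(y)$ is a child of $\mu(x)$ for each $xRy\in\mathcal T$, all of $\Gamma$ is true under $\mu$, and all of $\Delta$ is false under $\mu$.

A partial model $M'$ *extends* $M$ if it extends the valuation, keeps all declarations, and locks no new worlds. By induction on formulae, no formula is both true and false at a world, and extension preserves truth and falsity. It therefore preserves refutation.

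Conjunctions, and disjunctions other than forks, are evaluated as in Kleene's three-valued logic. A formula $\Diamond\psi$ is true at $w$ iff $w$ is not locked and has a child at which $\psi$ is true and at whose proper descendants $\psi$ is false.

Consider an application of ${\to}\mathsf L$ to a fork $x:F_0\lor F_1$. Its *premise 0* is the one with $x:\neg F_0$ in the consequent, and its *premise 1* is the one with $x:F_1$ in the antecedent.

**Lemma 4.6.** *No initial sequent is refuted by a partial model. Suppose that $M$ refutes the conclusion of a rule application via $\mu$.*

1. *If the application is not ${\to}\mathsf L$ on a fork, then $M$ refutes a premise.*
2. *If it is ${\to}\mathsf L$ on a fork $x:F_0\lor F_1$, and $F_\beta$ is true at $\mu(x)$ in an extension $M'$ of $M$, then $M'$ refutes premise $\beta$.*

*Proof.* The first claim holds because nothing is both true and false and $\bot$ is never true. The cases ${\to}\mathsf L$ and ${\to}\mathsf R$ follow from the clause for implication. In ${\to}\mathsf R$, the principal formula is false and hence is not a fork. For $\Box\mathsf L$ and $\mathsf{4L}$, if $\Box\psi$ is true at a world, then $\psi$ and $\Box\psi$ are true at its children. For $\Box\mathsf R$, map the fresh label to a child that witnesses the falsity of $\Box\psi$. This child is reachable because its parent is reachable and not locked. Item 2 is immediate. ∎

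A position records the choices made so far along a branch. It notes which slots have been exposed, where the violated parity constraint is hidden, and which answers have been given.

**Definition 4.7** (Position). A *position* $P$ specifies a set of *visited* blocks, each either *active* or *settled*. The block of level 1 is visited, and any other block is visited iff its parent block is settled. No block of level $d$ is settled. Each visited block $B$ carries the following data:

- a set $X_B\subseteq Q$ and a vertex $c_B\in Q\setminus X_B$, where $X_B$ contains $Y_B:=\{c_{B'}\mid B'\text{ is a proper ancestor of }B\}$;
- an assignment $\alpha_B$ to the link atoms that violates $\mathsf{Par}_{c_B}$ and no other $\mathsf{Par}_c$;
- a partial function $\sigma_B$ from the exits of $B$ to $\{0,1\}$.

For $j\in\{0,1\}^e$, let $f_B(j):=1$ if $\sigma_B(j,s)=1$ for some $s$. Otherwise, let $f_B(j):=\tau+1-|\{s\mid\sigma_B(j,s)=0\}|$. Put
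$$\lambda(B):=\min\Big\{2^{D-|X_B|},\ \prod_jf_B(j)\Big\}.$$

If $B$ is *active*, we require that all $f_B(j)\ge1$, that $\lambda(B)\ge2$, and that $c_B$ lies in the giant component of $Q-X_B$.

If $B$ is *settled*, we require $X_B=Q\setminus\{c_B\}$. In this case, $B$ also carries an index $j_B$ and an edge $(u_B,v_B)$ of $G$. Whenever $\sigma_B(j_B,s)$ is defined, it must be $0$, and we must have $s\notin\{u_B,v_B\}$.

The *weight* of an active block $B$ of level $i$ is $\lambda(B)L^{d-i}$. The weight $\mathrm{wt}(P)$ is the least weight of an active block.

Every position has an active block. Each position determines a partial model $M_P$ by the following clauses, with all other atoms undefined.

- (a) The marker $\ell_{i,k}$ is true at the worlds of depth $k$ in blocks of level $i$. The atoms $\mathit{en}$ and $\mathit{ex}$ are true at entries and exits, respectively. All of these are false elsewhere. The register $I$ holds the level at every world, and $(J,S)$ holds $(j,s)$ at each exit $(j,s)$.
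- (b) At the entry of a visited block $B$, each link with an end in $X_B$ has its value under $\alpha_B$. At the exits of $B$, the register $I_c$ holds $0$ for each $c\in X_B\setminus Y_B$.
- (c) If $B$ is settled and has level $i$, then slot $c_B$ holds $(i,j_B,u_B,v_B)$ at the entry of $B$ and at all its descendants. At that entry, the gate atoms describe the computation on $(u_B,v_B)$.
- (d) The forks of $\mathsf{Store}$ are declared at all entries, and $\mathsf{Ask}$ is declared at all exits. The forks of $\mathsf{Read}^\beta$ are declared at an exit $w$ of a visited block $B$ if $\sigma_B(w)=\beta$.
- (e) The locked worlds are the exits of the blocks that are not settled.

These clauses do not conflict. Since $Y_B\subseteq X_B$ and $c_B\notin X_B$, the slots $c_B$ along a chain of visited blocks are distinct. Moreover, inside a visited block $B$, clause (c) concerns only slots in $Y_B\cup\{c_B\}$, which (b) leaves alone. The reachable worlds are exactly those of the visited blocks.

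**Lemma 4.8.** *The partial model $M_P$ refutes $\vdash x:\varphi_{G,d}$. Moreover, let $F$ be a fork declared at a world $w$ of a visited block $B$.*

1. *If $F$ has an index $c\in X_B$, then both disjuncts of $F$ are true at $w$.*
2. *If $B$ is settled, then both disjuncts of $F$ are true at $w$.*
3. *If $F=\mathsf{Ask}$ and $\sigma_B(w)=\beta$, then $\mathsf{Read}^\beta\lor\mathsf{Next}$ is true at $w$.*

*Proof.* We check that $\Theta$ is true at every world. For (T1), a world with $\ell_{i,k-1}$ is not an exit, so it is not locked. Its child in the direction $\xi$ makes $\ell_{i,k}\land\boxdot(\ell_{i,a}\to\xi)$ true, and $\ell_{i,k}$ is false at all proper descendants of that child. Formulae (T2) and (T3) are true by (a) and (d). Hence $\varphi_{G,d}$ is false at the root.

For item 1, suppose that $w$ is the entry. All atoms of $\mathsf{Par}_c$ have their values under $\alpha_B$, and $c\ne c_B$, so $\mathsf{Par}_c$ is true. Suppose that $w$ is an exit. Then $I_c$ holds $0$ or the level of a proper ancestor of $B$. So $(I_c=I)$ is false and both formulae $\mathsf{Avoid}^\beta_c$ are true.

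For item 2, only $\mathsf{Ask}$ and the forks with index $c_B$ remain. At an exit, $\mathsf{Next}$ is true, since the exit is not locked and its level is less than $d$. At the entry, $\mathsf{Write}_{c_B}$ is true by (c). Finally, suppose that a fork of $\mathsf{Read}^\beta$ is declared at $w=(j,s)$, so that $\sigma_B(w)=\beta$. Either $j\ne j_B$, or $\beta=0$ and $s\notin\{u_B,v_B\}$. In both cases, $\mathsf{Avoid}^\beta_{c_B}$ is true.

Item 3 follows from (d). ∎

We use two operations on an active block $B$ of level $i$. Both rely on the following fact: flipping the links along a path from $c$ to $c'$ moves a single violated parity constraint from $c$ to $c'$. The all-false assignment violates only $\mathsf{Par}_{0^h}$, so any vertex can be made the only violated one.

*Exposing a vertex.* Let $c\notin X_B$ and $\lambda(B)\ge3$, so that $|X_B|\le D-2$. Choose $c'$ in the giant component of $Q-(X_B\cup\{c\})$. That component is connected and contains more than half of $Q$, so it lies in the giant component of $Q-X_B$. Flip $\alpha_B$ along a path from $c_B$ to $c'$ in $Q-X_B$. Then replace $c_B$ by $c'$ and add $c$ to $X_B$.

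The new value of $\lambda(B)$ is an integer that is at least half the old value, so it is at least 2 and we obtain a position. No link with an end in the old set $X_B$ was flipped. Hence the new partial model extends the old one.

*Settling the block.* Let $i<d$. Since $\lambda(B)\ge2$, some index $j$ has $f_B(j)\ge2$. On the exits $(j,s)$, the function $\sigma_B$ never takes the value 1, and it takes the value 0 for fewer than $\tau$ vertices $s$. These vertices miss some edge $(u,v)$. Make $B$ settled, with $X_B:=Q\setminus\{c_B\}$ and $(j_B,u_B,v_B):=(j,u,v)$.

Make each child block $B'$ active, with $X_{B'}:=Y_{B'}$ and $\sigma_{B'}$ empty. Choose $c_{B'}$ in the giant component of $Q-X_{B'}$ and choose $\alpha_{B'}$ accordingly. Since $|X_{B'}|\le d$ and $L\le2^{D-d}$, we have $\lambda(B')=L$. Each child block therefore has weight $L^{d-i}$. No previously defined atom changes its value, so the new partial model again extends the old one.

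**Lemma 4.9.** *If $M_P$ refutes a sequent, then every proof of that sequent has at least $\mathrm{wt}(P)$ leaves.*

*Proof.* We argue by induction on the proof, for all positions at once. By Lemma 4.6, the sequent is not initial. If $M_P$ refutes a premise of the last rule application, we apply the induction hypothesis (IH) to that premise.

Otherwise, the last rule application is ${\to}\mathsf L$ on a fork $F$. This fork is declared at a world $w$ of a visited block $B$, and neither of its disjuncts is true at $w$. By Lemma 4.8, $B$ is active, and either $F$ has an index $c\notin X_B$, or $F=\mathsf{Ask}$ and $\sigma_B(w)$ is undefined.

Let $i$ be the level of $B$, and put $\lambda:=\lambda(B)$ and $W:=L^{d-i}$. Let $\omega$ be the least weight of another active block, or $\infty$ if there is none. Let $N_\beta$ be the number of leaves above premise $\beta$. We must show that $N_0+N_1\ge\min\{\omega,\lambda W\}$. First observe that
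$$N_\beta\ge\min\{\omega,W\}\qquad\text{for }\beta\in\{0,1\}.\tag{2}$$
For $i=d$, this is trivial because $W=1$. For $i<d$, settle $B$. The new position has weight $\min\{\omega,W\}$, and its partial model refutes both premises by Lemmas 4.6 and 4.8. So (2) follows by IH.

*Case 1: $F$ has an index $c\notin X_B$.* If $\lambda=2$, we are done by (2). Otherwise, expose $c$. The new partial model refutes both premises by Lemmas 4.6 and 4.8. By IH, $N_\beta\ge\min\{\omega,\lambda W/2\}$ for both $\beta$, and we add the two bounds.

*Case 2: $F=\mathsf{Ask}$, $w=(j,s)$ and $f_B(j)=1$.* Set $\sigma_B(w):=1$. This gives a position of the same weight whose partial model extends $M_P$ and refutes premise 1. The claim follows by IH.

*Case 3: $F=\mathsf{Ask}$, $w=(j,s)$ and $f_B(j)\ge2$.* Setting $\sigma_B(w):=0$ lowers $f_B(j)$ by one, and setting $\sigma_B(w):=1$ replaces it by 1. The two resulting products $\prod_{j'}f_B(j')$ sum to the old product. Hence the resulting values $\lambda_0,\lambda_1\ge1$ of $\lambda(B)$ satisfy $\lambda_0+\lambda_1\ge\lambda$.

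If $\lambda_\beta\ge2$, then setting $\sigma_B(w):=\beta$ gives a position whose partial model extends $M_P$ and refutes premise $\beta$. By IH, $N_\beta\ge\min\{\omega,\lambda_\beta W\}$. If $\lambda_\beta=1$, the same inequality is (2). Adding the two inequalities completes the proof. ∎

**Theorem 4.10.** *There is a constant $C\in\mathbb N$ with the following property. For every succinct graph $G$ and every power of two $d\ge2$, the formula $\varphi_{G,d}$ is valid and, with $n:=|\varphi_{G,d}|$,*
$$(\tau(G)+1)^{d^2}\ \le\ \mathrm{sp}(\varphi_{G,d})\ \le\ 2^{Cn}\,(\tau(G)+1)^{d^2}.$$

*Proof.* Validity and the upper bound follow from Lemma 4.4 and Theorem 3.1. For the lower bound, let $P$ be the position in which only the block $B$ of level 1 is visited. This block is active, $X_B$ and $\sigma_B$ are empty, $c_B=0^h$, and $\alpha_B$ is all-false. Then $\mathrm{wt}(P)=L\cdot L^{d-1}=(\tau+1)^{d^2}$, and Lemmas 4.8 and 4.9 apply. ∎

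**Remark 4.11.** Theorem 4.10 remains true if weakening is added as a rule, because a partial model that refutes the conclusion of a weakening also refutes its premise. It also remains true, with a larger $C$, if size is measured in symbols. Indeed, each sequent built in Lemma 4.4 has $O(d^2\tau a)\le2^{O(n)}$ labels.

## 5 Limits of Proof-Search

Theorem 4.10 raises any constant gap in $\tau(G)+1$ to the power $d^2$. We obtain such a gap from the scaled-up PCP theorem.

**Theorem 5.1** ([BFL91, AS98, ALM+98]; see [AB09, Chapter 11]). *For every language $A\in\mathrm{NEXP}$, there are a constant $q\ge1$, a polynomial $p$ and a polynomial-time verifier with the following properties. Given an input $z$ and a string $\rho\in\{0,1\}^{p(|z|)}$, the verifier computes $q$ addresses in an oracle string, reads the bits at those addresses, and accepts or rejects. If $z\in A$, then some oracle is accepted for all $\rho$. If $z\notin A$, then every oracle is accepted for at most half of the strings $\rho$.*

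The next lemma is the standard graph construction of Feige et al. [FGL+96].

**Lemma 5.2.** *For every $A\in\mathrm{NEXP}$, there is a constant $\delta>0$ with the following property. From $z$, one can compute in polynomial time a succinct graph $G$ and numbers $\tau_0,\tau_1\ge1$ such that $\tau_1+1\ge(1+\delta)(\tau_0+1)$, and*

- *if $z\in A$, then $\tau(G)\le\tau_0$;*
- *if $z\notin A$, then $\tau(G)\ge\tau_1$.*

*Proof.* Write $p$ for $p(|z|)$, which we may assume to be positive. The vertices are the pairs $(\rho,\eta)$, where $\eta\in\{0,1\}^q$ lists possible answers to the queries made on $\rho$. Join two vertices, possibly equal, if they assign different bits to the same address. Add a loop at each vertex on which the verifier rejects. A circuit for this relation can be computed in polynomial time.

A set spans no edge iff its members are accepting and agree with a single oracle. Such a set has at most one member for each $\rho$. Hence $\tau(G)$ equals $2^{p+q}$ minus the largest number of strings $\rho$ for which one oracle is accepted. Take $\tau_0:=(2^q-1)2^p$, $\tau_1:=\tau_0+2^{p-1}$ and $\delta:=2^{-q-1}$. ∎

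**Theorem 5.3.** *For every $\varepsilon>0$, it is NEXP-hard to approximate $\mathrm{sp}(\varphi)$ within a factor of $2^{|\varphi|^{2-\varepsilon}}$. More precisely, let $A\in\mathrm{NEXP}$. From $z$, one can compute in polynomial time a valid formula $\varphi$ of length $n$ and binary numbers $t,t'$ such that $t'>2^{n^{2-\varepsilon}}t$, and*

- *if $z\in A$, then $\mathrm{sp}(\varphi)\le t$;*
- *if $z\notin A$, then $\mathrm{sp}(\varphi)\ge t'$.*

*Proof.* We may assume that $\varepsilon\le1$. Take $G$, $\tau_0$, $\tau_1$ and $\delta$ from Lemma 5.2. For a power of two $d$, put
$$\varphi:=\varphi_{G,d},\qquad t:=2^{Cn}(\tau_0+1)^{d^2},\qquad t':=(\tau_1+1)^{d^2}.$$
Both implications follow from Theorem 4.10, and
$$\log_2(t'/t)\ \ge\ d^2\log_2(1+\delta)-Cn.\tag{3}$$

Fix an integer $k>4/\varepsilon$. If $d\ge|G|^k$, then (1) gives $n=O(d^{1+\varepsilon/2})$. It follows that $n=O(d^{3/2})$ and $n^{2-\varepsilon}=O(d^{2-\varepsilon^2/2})$. Thus the right side of (3) exceeds $n^{2-\varepsilon}$ once $d$ is also at least some constant $d_0$, which depends only on $A$ and $\varepsilon$. Let $d$ be the least power of two that is at least $\max\{|G|^k,d_0\}$. Then $\varphi$, $t$ and $t'$ are computable in polynomial time. ∎

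We say that a deterministic procedure has *ratio* $g$ if, for every sufficiently long valid formula $\varphi$, it prints a proof of size at most $g(|\varphi|)\cdot\mathrm{sp}(\varphi)$. The procedure of Proposition 3.4 has ratio $2^{O(n^2)}$.

**Corollary 5.4.** *Let $\varepsilon>0$.*

1. *Deciding whether $\mathrm{sp}(\varphi)\le t$, for $t$ in binary, is NEXP-complete. For line-like proofs, the corresponding problem is in PSPACE.*
2. *No polynomial-space procedure has ratio $2^{n^{2-\varepsilon}}$, unless $\mathrm{PSPACE}=\mathrm{NEXP}$.*
3. *No procedure running in time $2^{n^{O(1)}}$ has ratio $2^{n^{2-\varepsilon}}$, unless $\mathrm{EXP}=\mathrm{NEXP}$.*
4. *If $\mathrm{NEXP}\not\subseteq\mathrm{SPACE}(2^{O(n)})$, then there is a constant $r$ such that no polynomial-space procedure has ratio $2^{n^2/(\log n)^r}$.*

*Proof.* For item 1, hardness follows from Theorem 5.3. A proof of size at most $t$ has at most $t$ labels per sequent and contains only subformulae of $\varphi$. It can therefore be guessed and checked in time polynomial in $t$ and $|\varphi|$. The line-like case follows from the recursion in Proposition 3.4.

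For items 2 and 3, let $A\in\mathrm{NEXP}$ and compute $\varphi,t,t'$ as in Theorem 5.3, with $d_0$ large enough for the ratio to apply. Run the procedure on $\varphi$, counting the nodes of its output without storing them. The counter needs polynomially many bits, since the procedure halts within exponential time. The count is less than $t'$ iff $z\in A$.

For item 4, choose $A\in\mathrm{NEXP}\setminus\mathrm{SPACE}(2^{O(n)})$ and use the same construction with $d:=2^{|z|}$. Then $|G|\le(\log d)^{O(1)}$, so (1) gives $d\le n\le d(\log d)^{O(1)}$. For a suitable $r$ and all long $z$, the right side of (3) exceeds $n^2/(\log n)^r$. A polynomial-space procedure with the stated ratio would then decide $A$ in space $n^{O(1)}=2^{O(|z|)}$, a contradiction. ∎

## 6 Concluding Remarks

Linearization puts both validity and the search for a smallest line-like proof within polynomial space. Once arbitrary tree sequents are admitted, optimal proof size becomes NEXP-hard even to estimate. Unless PSPACE = NEXP, the exponent 2 in the factor $2^{O(n^2)}$ obtained from [LT26] is therefore the best that polynomial space allows.

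Our factor is measured against the length of the formula, and the hard formulae have only very long proofs. The results thus leave open whether an exponential-time procedure can always find a proof of size polynomial in $\mathrm{sp}(\varphi)$. They also leave open whether the ratio $2^{o(n^2)}$ is attainable in polynomial space. Finally, the lower bound uses both the absence of cut and the tree shape of proofs. It would be interesting to determine the best ratio for CSGL with analytic cuts or with shared subproofs.
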